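\documentclass[10pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\optna}{\mathrm{OPT}_{\mathrm{NA}}}
\newcommand{\optfa}{\mathrm{OPT}_{\mathrm{FA}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\na}{\operatorname{na}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\hyp}{\mathrm{NP}\not\subseteq\mathrm{BPP}}

\title{Correlated Pandora's Box over Matroids:\\
Tight Thresholds against the Non-Adaptive Benchmark}
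\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the matroid version of Pandora's Box, an algorithm pays to probe boxes with
correlated random costs and then buys a basis among the probed boxes. We ask
how well an efficient, fully adaptive algorithm can compete with the best fixed
set of boxes. Chawla, Gergatsouli, Teng, Tzamos and Zhang gave an $O(\log k)$
approximation for rank $k$ and stated a matching lower bound for partition
matroids. We show that their partition matroids in fact admit a constant
factor, and we locate the true source of hardness.

Assuming $\hyp$, the best ratio for matroids of rank $k$ is
$H_k+\Theta(1/(k\log k))$, where $H_k$ is the $k$-th harmonic number. Under the
same assumption, the best ratio for spanning trees is $\Theta(\log k)$ in
general multigraphs and $\Theta(w)$ in multigraphs of treewidth $w$. For a
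single box we raise the lower bound from $1.278$ to $1.293$. The lower bounds
hold for explicitly listed distributions, while the algorithms need only
samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

A company that wants to connect $k+1$ towns can ask many contractors for a
quote on each possible link. Quotes take effort to obtain, and they are
correlated, because contractors face the same terrain and the same suppliers.
The company wants to minimize the effort spent on quotes plus the price of the
spanning tree that it builds. This is a version of Weitzman's Pandora's Box
problem~\cite{Wei79} in which the boxes are correlated and the chosen boxes
must form a basis of a matroid of rank $k$.

Chawla, Gergatsouli, Teng, Tzamos and Zhang~\cite{CGTTZ20} introduced the
correlated problem. They distinguished fully adaptive (FA) strategies,
partially adaptive (PA) strategies that probe in a fixed order, and
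non-adaptive (NA) strategies that probe a fixed set. To show the limits of
their algorithms they considered the comparison most favorable to the
algorithm, that of an efficient FA strategy with the best NA strategy. For a
single box they placed the best ratio between $1.278$ and $e/(e-1)$. For
matroids they gave an $O(\log k)$ approximation and argued that
$\Omega(\log k)$ is unavoidable already for partition matroids.

That argument overlooks a use of adaptivity. If one box must be chosen from
each part of a partition, then an FA strategy can search the parts separately
and lose only a constant factor (Section~\ref{sec:sparse}). This reopens the
question of whether an FA strategy must lose a factor that grows with $k$, and
if so, for which constraints.

{\bf We show that, if $\hyp$, the best ratio for matroids of rank $k$ is
$H_k+\Theta(1/(k\log k))$.} So the order of growth claimed in~\cite{CGTTZ20} is
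right for general matroids, and the threshold can be found up to a vanishing
additive term.

\paragraph{Which constraints are hard?}
What makes a matroid hard is the density of its contractions.
{\bf Under the same assumption, the best ratio for spanning trees is
$\Theta(\log k)$ in general and $\Theta(w)$ in graphs of treewidth $w$.}
Here and below, graphs may have parallel edges, which play the role of
competing quotes for one link.

\subsection{Results and Techniques}

Table~\ref{tab:results} lists our bounds.

\paragraph{From set cover to a game of constant size.}
An FA strategy learns about the scenario as it probes, and a hardness proof has
to control what it learns. We do this once, through a \emph{digging game} in
which prizes are buried at exponentially distributed depths under the elements
of a fixed matroid. Any lower bound for the game, against players of unlimited
computational power, becomes an NP-hardness result
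(Lemma~\ref{lem:reduction}).

\paragraph{General matroids.}
Our lower bound for rank $k$ is the unique solution $\alpha_k>H_k$ of
\begin{equation}\label{eq:alpha}
  (\alpha-H_k)(\alpha-1)=k\,e^{-2\alpha}.
\end{equation}
It holds when the task is to choose $k$ boxes from distinct parts of a
partition with many more than $k$ parts. For $k=1$ the solution is the constant
$1.278\ldots$ of~\cite{CGTTZ20}, and for large $k$ it is
$H_k+\Theta(1/(k\log k))$. We match this, up to the constant in the second
term, with a PA strategy.

\paragraph{Spanning trees and sparse matroids.}
Suppose that every contraction of the matroid has at most $d$ parallel classes
per unit of rank. We give an FA strategy with ratio $d+1+\e$, whatever the
rank. For the lower bounds we use a counting lemma. It applies when a random
basis has many elements that, once removed, could have been almost anywhere.
Uniform spanning trees of a clique give $\Omega(\log k)$. For treewidth $w$ a
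clique gives only $\Omega(\log w)$, and we construct a recursive graph that
gives the optimal $\Omega(w)$. We also obtain a dichotomy between $O(1)$ and
$\Theta(\log k)$ for the classes of matroids that are closed under minors and
parallel extensions and omit some simple matroid of rank two
(Corollary~\ref{cor:dichotomy}).

\paragraph{A single option.}
A game with three cost levels shows that $1.278$ is not the threshold for
$k=1$. We do not determine that threshold, nor the leading constants for
spanning trees.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Constraint & Lower bound & Upper bound\\ \hline
Matroid of rank $k\ge2$ & $H_k+\Omega(1/(k\log k))$ [Thm.~\ref{thm:general-lb}]
 & $H_k+O(1/(k\log k))$ [Thm.~\ref{thm:general-ub}]\\
Spanning tree, $k+1$ vertices & $\Omega(\log k)$ [Thm.~\ref{thm:clique}]
 & $H_k+o(1)$ [Thm.~\ref{thm:general-ub}]\\
Spanning tree, treewidth $w$ & $\Omega(w)$ [Thm.~\ref{thm:treewidth}]
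 & $w+1$ [Thm.~\ref{thm:sparse}]\\
Single option & $1.293$ [Thm.~\ref{thm:single}]
 & $e/(e-1)$ \cite{CGTTZ20}\\ \hline
\end{tabular}
\caption{Efficient FA strategies against the best NA strategy. Lower bounds
assume $\hyp$. Upper bounds hold up to an arbitrarily small additive constant,
and the last one is for unit probing times.}
\label{tab:results}
\end{table}

\subsection{Related Work}

The closest work is~\cite{CGTTZ20}. We take from it the model, the LP
relaxation of the NA benchmark, and the idea of adding to a set cover instance
a scenario in which the search is futile. Our reduction starts from Feige's
hardness of coverage~\cite{Fei98}, in the form used by Feige, Lov\'asz and
Tetali~\cite{FLT04} for min-sum set cover.

Later work has mostly addressed other benchmarks. For one box against the best
PA strategy, Gergatsouli and Tzamos~\cite{GT23} obtained the ratio $4.43$, and
Bansal, Huang and Zhu~\cite{BHZ25} obtained the optimal ratio $4$. We borrow two
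devices from~\cite{BHZ25}: rounding with Poisson clocks, and accepting a box
once the elapsed time has caught up with its cost. Gergatsouli and
Tzamos~\cite{GT22} treat the PA and NA benchmarks, including matroid
constraints, in online learning. The FA benchmark for explicit distributions is
studied in~\cite{CGMT23,NKN20}. For independent boxes the matroid problem can
be solved exactly~\cite{Sin18}. We know of no published improvement on the
lower bounds of~\cite{CGTTZ20} for the NA benchmark.

Three of our arguments have relatives elsewhere. Our use of basis exchange
follows the analysis of residual random greedy~\cite{BFNS14}. Sparsity of
contractions is also what makes Bor\r{u}vka's algorithm run in linear time on
proper minor-closed classes of graphs~\cite{Mar04}. Our recursive graph is in
the spirit of the diamond graphs used for online Steiner tree~\cite{IW91}.

\section{Model}\label{sec:model}

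There are $n$ boxes, which form the ground set of a matroid $M$ of rank
$k\ge1$ given by an independence oracle. A scenario $s$ is drawn from a
distribution $\mathcal D$ and gives each box $i$ a finite cost $c_{is}\ge0$.
Probing (or opening) box $i$ reveals $c_{is}$ and takes a known time
$p_i\in[1,\operatorname{poly}(n)]$. A strategy probes some boxes and selects a
basis among them. It pays the total probing time plus the cost of the basis.

\begin{definition}[Adaptivity~\cite{CGTTZ20}]
An \emph{FA} strategy may use everything it has seen to choose its next probe
and to decide when to stop. A \emph{PA} strategy chooses its order in advance,
possibly at random, and adapts only the stopping decision. An \emph{NA}
strategy probes the same set in every scenario. We write $\optfa$ and $\optna$
for the least expected costs of FA and NA strategies.
\end{definition}

\begin{definition}[Threshold]
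An algorithm is \emph{$\alpha$-competitive} if it draws samples from
$\mathcal D$, executes an FA strategy on a fresh scenario, and pays at most
$\alpha\cdot\optna$ in expectation over the samples, the scenario and its own
coins. The \emph{threshold} of a class of matroids is the infimum of the
$\alpha$ for which some randomized polynomial-time algorithm is
$\alpha$-competitive whenever $M$ belongs to the class.
\end{definition}

As usual, algorithms may sample exponential random variables. All our lower
bounds use $p_i=1$ and remain valid if $\mathcal D$ is listed explicitly. A
\emph{parallel extension} of a matroid replaces each element by one or more
parallel copies. We will use that $H_j=1+\frac12+\dots+\frac1j$ is the expected
maximum of $j$ independent $\mathrm{Exp}(1)$ variables, with $H_0=0$.

\section{Reductions to digging games and to LP rounding}\label{sec:reduction}

This section sets up one tool for each direction. Section~\ref{sec:games}
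reduces lower bounds to the analysis of a fixed game, and Section~\ref{sec:lp}
reduces upper bounds to rounding an LP solution in a single scenario.

\subsection{Digging games}\label{sec:games}

\begin{definition}[Digging game]
A \emph{digging game} $\Gamma$ consists of a matroid of rank $k$ on $N$
\emph{sites}, a \emph{fallback price} $B$, and a finitely supported
distribution over finite lists of \emph{prizes}. A prize has a site and a value
in $[0,B]$. All these numbers are rational.

A hidden list is drawn, and each prize is buried at its site at an independent
$\mathrm{Exp}(1)$ depth. All sites start at depth $0$. In a move, the player
increases the depth of one site, pays the increase, and sees the values of the
prizes that this uncovers. The \emph{price} of a site is the least value
uncovered there, or $B$ if there is none. After a bounded number of moves the
player stops and pays the price of a cheapest basis.
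\end{definition}

Let $\val(\Gamma)$ be the infimum of the expected payment over all players,
where the bound on the number of moves may depend on the player. By averaging,
it suffices to consider deterministic players. Let $\na(\Gamma)$ be $N$ plus
the expected price of a cheapest basis when all prizes are uncovered, and put
$\gap(\Gamma)=\val(\Gamma)/\na(\Gamma)$.

\begin{lemma}\label{lem:reduction}
Fix a digging game $\Gamma$ and a number $\alpha<\gap(\Gamma)$. Given a number
$\beta$ and an explicit instance with unit probing times on a parallel
extension of the matroid of $\Gamma$, it is NP-hard to distinguish
$\optna\le\beta$ from $\optfa\ge\alpha\beta$. Hence, if $\hyp$, these parallel
extensions have threshold at least $\gap(\Gamma)$.
\end{lemma}

The proof relies on the following known result.

\begin{theorem}[\cite{FLT04}, building on \cite{Fei98}]\label{thm:flt}
Fix $L,\delta>0$. Given a family of subsets of a finite set $U$ and an integer
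$K$, it is NP-hard to distinguish between two cases. \emph{(Yes)} Some $K$ sets
cover $U$. \emph{(No)} For every $q\le LK$, any $q$ sets leave at least a
$(1-1/K)^q-\delta$ fraction of $U$ uncovered.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Fix a large integer $L$ and a small $\eta>0$. Instances with bounded $K$ can be
solved by enumeration, so we may assume that $K$ is large. For small enough
$\delta$, the No case then implies that
\begin{equation}\label{eq:no}
  -\ln\bigl(1-|C|/|U|\bigr)\le q/K+\eta
  \quad\text{whenever $C$ is a union of $q\le LK$ sets.}
\end{equation}

Replace each site $j$ by parallel boxes $(j,S)$, one for each set $S$ of the
family. To draw a scenario, draw a list of prizes and attach an independent
uniform element of $U$ to each prize. Box $(j,S)$ costs $K$ times the least
value of a prize at $j$ whose element lies in $S$, or $KB$ if there is no such
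prize. Since $\Gamma$ is fixed, there are polynomially many scenarios. Put
$\beta=K\na(\Gamma)$. In the Yes case, probing the cover at every site shows
that $\optna\le\beta$.

In the No case, take an FA strategy of expected cost $V$. A player can simulate
it as follows. Suppose that the strategy probes $(j,S)$, and let $C$ be the
union of the sets that it probed earlier at $j$. The player digs site $j$ to
depth $-\ln(1-|C\cup S|/|U|)$ and attaches an independent uniform element of
$S\setminus C$ to each newly uncovered prize. It then reports the cost of
$(j,S)$ determined by the uncovered prizes and their elements.

Given the list and the past, this move uncovers each hidden prize at $j$
independently with probability $|S\setminus C|/|U\setminus C|$. In the real
instance, the elements of the prizes at $j$ that $C$ misses are conditionally
independent and uniform in $U\setminus C$. The two processes therefore have the
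same law.

The player stops when the strategy does, or after $LK$ probes if that comes
first. By~\eqref{eq:no}, its digging costs at most $N\eta$ plus $1/K$ times the
number of probes. If the strategy finishes in time, the player's basis costs at
most $1/K$ times the strategy's basis. Otherwise it costs at most $kB$, and by
Markov's inequality this happens with probability at most $V/(LK)$. Thus
\[
  \val(\Gamma)\le(1+kB/L)\,V/K+N\eta .
\]
For large $L$ and small $\eta$ this gives $V\ge\alpha\beta$.

Finally, all costs are polynomially bounded. Repeated runs of an efficient
algorithm with ratio below $\alpha$ would therefore estimate its expected cost
well enough to distinguish the two cases.
\end{proof}

\subsection{LP formulation and learning}\label{sec:lp}

Let $\mathcal P(M)$ be the convex hull of the indicator vectors of the bases,
and write $W(x)=\sum_ip_ix_i$. For a sample $\mathcal S$ of scenarios, the NA
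benchmark has the relaxation
\begin{equation}\label{lp}\tag{LP-NA}
 \min\Bigl\{W(x)+\frac1{|\mathcal S|}\sum_{s\in\mathcal S}c_s\cdot z_s\ :\
 x\in[0,1]^n,\ z_s\in\mathcal P(M),\ z_s\le x\ \ \forall s\in\mathcal S\Bigr\}.
\end{equation}
Call $x\in[0,1]^n$ \emph{feasible} if it dominates a point of $\mathcal P(M)$.
An \emph{$\alpha$-rounding} maps each feasible $x$ to an efficient strategy
with the following guarantee. For every cost vector $c$ and every
$z\in\mathcal P(M)$ with $z\le x$, the strategy has expected cost at most
$\alpha\,(W(x)+c\cdot z)$. The strategy is told neither $c$ nor $z$.

\begin{lemma}\label{lem:learn}
For every $\e\in(0,1)$, an $\alpha$-rounding with $\alpha\ge1$ yields a
$(1+\e)\alpha$-competitive algorithm with polynomial running time and
$\operatorname{poly}(n,1/\e)$ samples. If the rounding is PA, so is the
resulting strategy.
\end{lemma}

The proof is a uniform convergence argument, given in
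Appendix~\ref{app:learn}.

\section{The threshold for general matroids}\label{sec:general}

We first prove the lower bound $\alpha_k$ and then give a PA strategy that
comes within an additive $O(1/(k\log k))$ of it.

\subsection{A lower bound for truncated partition matroids}

On $[H_k,\infty)$ the left side of~\eqref{eq:alpha} increases from $0$ to
infinity and the right side decreases, so $\alpha_k$ is well defined. For
$k\ge2$ we have $\alpha_k-H_k\le ke^{-2H_k}/(H_k-1)$, so $\alpha_k=\ln k+O(1)$.
Substituting this into~\eqref{eq:alpha} gives
$\alpha_k=H_k+\Theta(1/(k\log k))$.

\begin{theorem}\label{thm:general-lb}
Assume $\hyp$. For every $k\ge1$, matroids of rank $k$ have threshold at least
$\alpha_k$. This holds already for the constraint of selecting $k$ boxes from
distinct parts of a given partition.
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_k$, $b=\alpha/(\alpha-1)$ and $\lambda=\alpha-H_k$.
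Consider the game on the uniform matroid of rank $k$ with $N$ sites and
fallback price $bN$. There are $k$ prizes with probability $1/(1+\lambda)$ and
$k-1$ prizes otherwise. All prizes have value $0$, and their sites are
independent and uniform. The expected number of pairs of prizes that share a
site is at most $k^2/N$, so
\begin{equation}\label{eq:na-general}
  (1+\lambda)\na(\Gamma)/N\le 1+\lambda(1+b)+(1+\lambda)bk^2/N .
\end{equation}

Fix a deterministic player, and let $\E_k$ and $\E_{k-1}$ denote expectation
given the number of prizes. When the sites have depths $D_1,\dots,D_N$, call
$-\ln\bigl(\frac1N\sum_je^{-D_j}\bigr)$ the \emph{progress}. Let $\tau$ be the
final progress and $J$ the final number of hidden prizes. By Jensen's
inequality, the digging costs at least $N\tau$. We need two facts about $J$.

First, a move that adds $\Delta$ to the progress leaves each hidden prize
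hidden independently with probability $e^{-\Delta}$. Suppose that $j$ prizes
are hidden before the move and $j'$ after it. If $Z_j$ is the maximum of $j$
independent $\mathrm{Exp}(1)$ variables, then memorylessness gives
$\E[H_{j'}]=\E[(Z_j-\Delta)_+]\ge H_j-\Delta$. Summing over the moves and using
$J\ge H_J$, we get
\begin{equation}\label{eq:J1}
  \E_k[\tau]+\E_k[J]\ge H_k .
\end{equation}

Second, a given prize stays hidden exactly when it lies outside the region that
the player digs in the run with that prize removed. This is because the two
runs make the same moves until the prize is uncovered. With
$y=\E_{k-1}[\tau]$, it follows that
\begin{equation}\label{eq:J2}
  \E_k[J]=k\,\E_{k-1}[e^{-\tau}]\ge ke^{-y}.
\end{equation}

The player pays at least $N(\tau+bJ)$ when there are $k$ prizes, and at least
$N(\tau+b)$ when there are $k-1$. By \eqref{eq:J1} and \eqref{eq:J2},
\[
  (1+\lambda)\val(\Gamma)/N\ge
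  \min_y\bigl\{H_k+(b-1)ke^{-y}+\lambda(y+b)\bigr\}.
\]
Equation~\eqref{eq:alpha} says that $(b-1)ke^{-2\alpha}=\lambda$, so the
minimum is attained at $y=2\alpha$. Since $2\alpha+b=\alpha(1+b)$, it equals
$\alpha\,(1+\lambda(1+b))$. Comparing with~\eqref{eq:na-general}, we find that
$\gap(\Gamma)\ge\alpha-o(1)$ as $N\to\infty$. Both estimates are continuous in
$b$ and $\lambda$, so these may be replaced by nearby rationals.
Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\subsection{A matching upper bound via Poisson clocks}

\begin{lemma}\label{lem:poisson}
Every matroid of rank $k\ge2$ has a PA
$\bigl(H_k+\frac{4}{k(H_k-1)}\bigr)$-rounding.
\end{lemma}

With Lemma~\ref{lem:learn}, this gives the upper bound.

\begin{theorem}\label{thm:general-ub}
Matroids of rank $k\ge2$ have threshold at most $H_k+\frac4{k(H_k-1)}$, even if
the algorithm must use a PA strategy.
\end{theorem}

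The strategy is Algorithm~\ref{alg:general}, where $\gamma=H_k-1$ and
$\theta(t)=\max\{1,\,t/\gamma-1\}$. Only the first ring of each clock affects
it, so it is efficient and its order is chosen in advance.

\medskip
\begin{algorithm}[H]
\caption{PA vs NA, general matroid}\label{alg:general}
\KwData{A feasible $x$, with $W=W(x)$}
Give box $i$ a Poisson clock of rate $x_i$, and open it at its first ring.\\
Let $m_tW$ be the least cost of a basis that is open at time $t$
($m_t=\infty$ if there is none).\\
Stop at the first time $\tau$ with $m_\tau\le\theta(\tau)$, and select a
cheapest open basis.
\end{algorithm}
\medskip

For the analysis we track one particular basis. The next lemma is proved in
Appendix~\ref{app:mark}.

\begin{lemma}\label{lem:mark}
Fix $c$ and $z\in\mathcal P(M)$ with $z\le x$, and let the clocks run forever.
Rings can be marked as they occur so that, after $j$ marks, the next mark
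arrives at rate exactly $k-j$. The $k$ marked boxes form a basis of expected
cost $c\cdot z$, and this basis is independent of the times of the marks.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
By optional stopping, clock $i$ rings $x_i\E[\tau]$ times in expectation up to
time $\tau$. So the expected cost is at most $W\,\E[\tau+m_\tau]$.

Let $Z$ be the time of the last mark and $aW$ the cost of the marked basis.
Then $Z$ is distributed as the maximum of $k$ independent $\mathrm{Exp}(1)$
variables, $a$ is independent of $Z$, and $\E[a]=c\cdot z/W$. Let $g(a)$ be the
first time at which $\theta\ge a$. Thus $g(a)=0$ for $a\le1$ and
$g(a)=\gamma(1+a)$ for $a>1$. We always have $\tau\le\max\{Z,g(a)\}$. If
$\tau\ge Z$ then $m_\tau\le a$, and if $\tau<Z$ then $m_\tau\le\theta(Z)$. In
both cases
\begin{equation}\label{eq:split}
 \tau+m_\tau\le\bigl(\max\{Z,g(a)\}+a\bigr)+\bigl(\theta(Z)-1\bigr)
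 +\bigl(1-(Z-\tau)\bigr)\mathbf 1_{\tau<Z}.
\end{equation}

We bound the three terms in turn, using $\E[(Z-u)_+]\le ke^{-u}$. Since
$\gamma\ge\ln\frac{k+1}2$, we have $ke^{-2\gamma}\le\min\{1,4/k\}$. Given
$a\le1$, the first term has mean $H_k+a$. Given $a>1$, its mean is at most
$\gamma(1+a)+ke^{-2\gamma}+a$. Both quantities are at most $H_k(1+a)$. The
second term has mean $\E[(Z-2\gamma)_+]/\gamma\le4/(k\gamma)$. The third term
has mean at most $0$: if $j\ge1$ marks are missing at time $\tau$, then
$Z-\tau$ has conditional mean $H_j\ge1$. The expected cost is therefore at most
$H_k(W+c\cdot z)+4W/(k\gamma)$.
\end{proof}

\section{Spanning trees and sparse matroids}\label{sec:trees}

We now turn to restricted constraints. Section~\ref{sec:sparse} gives an FA
strategy whose ratio does not depend on the rank. Section~\ref{sec:count}
proves the counting lemma behind our lower bounds, and
Sections~\ref{sec:clique} and~\ref{sec:treewidth} apply it.

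\subsection{An upper bound via FA strategies}\label{sec:sparse}

Call a matroid \emph{$d$-sparse} if, for every $\rho$, each of its contractions
of rank $\rho$ has at most $d\rho$ parallel classes of non-loop elements. The
constraint of choosing one box from each part of a partition is $1$-sparse.
Planarity and bounded treewidth are preserved by contraction, so the usual edge
counts show that planar graphs are $3$-sparse and that graphs of treewidth $w$
are $w$-sparse.

\begin{lemma}\label{lem:sparse}
Every $d$-sparse matroid has a $(d+1)$-rounding.
\end{lemma}

Lemma~\ref{lem:learn} turns this into a bound on the threshold.

\begin{theorem}\label{thm:sparse}
The class of $d$-sparse matroids has threshold at most $d+1$. In particular,
spanning trees have threshold at most $4$ in planar graphs and at most $w+1$ in
graphs of treewidth $w$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
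Algorithm~\ref{alg:sparse} maintains an independent set $A$ of selected boxes.
Box $i$ is \emph{live} if $x_i>0$ and $A$ does not span $i$. For a live box
$i$, let $w_i$ be the sum of $p_jx_j$ over its parallel class in $M/A$. The
rates in the algorithm change only when a box is opened or selected, so it can
be simulated efficiently.

\medskip
\begin{algorithm}[H]
\caption{FA vs NA, sparse matroid}\label{alg:sparse}
\KwData{A feasible $x$}
Start with $A=\emptyset$, and let time $t$ run from $0$ until $A$ is a basis.\\
Open each unopened live box $i$ at rate $x_i/w_i$.\\
Whenever an open live box $i$ has $c_i\le t$, add it to $A$, one box at a time.
\end{algorithm}
\medskip

Let $\rho(t)=k-|A|$ at time $t$, and let $R=\E\int_0^\infty\rho(t)\,dt$. Each
parallel class incurs probing time at rate at most $1$, so the expected probing
time is at most $dR$. A selected box costs at most the time of its selection,
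and these times sum to $\int\rho(t)\,dt$. The expected total cost is therefore
at most $(d+1)R$.

It remains to show that $R\le W(x)+c\cdot z$. The potential
$\Phi=\sum_{i\text{ live}}p_ix_i$ starts at no more than $W(x)$, never
increases, and stays nonnegative. Between events, every live box $i$ with
$c_i\le t$ is unopened. It is opened at rate $x_i/w_i$, and then it is selected
at once and $\Phi$ drops by $w_i$. So the expected rate at which $\Phi$
decreases is at least
\[
  \sum_{i\text{ live},\ c_i\le t}x_i\ \ge
  \sum_{i\text{ live},\ c_i\le t}z_i\ \ge\ \rho(t)-\sum_{i:\,c_i>t}z_i .
\]
The last step holds because $z$ has total mass $k$ and puts mass at most $|A|$
on the span of $A$. Integrating over $t$ gives $W(x)\ge R-c\cdot z$.
\end{proof}

\paragraph{The partition matroid bound of \cite{CGTTZ20}.}
The proof of Theorem~6.7 in the arXiv version of~\cite{CGTTZ20} uses instances
in which one box is chosen from each of $k$ parts. These are $1$-sparse, so
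they cannot give an $\Omega(\log k)$ bound against FA strategies. One can also
see this directly: $\optna$ is additive over the parts, so the single-box
algorithm of~\cite{CGTTZ20} can be run on each part. The step that fails treats
the scenario as independent of the set of boxes probed so far. That is true for
a fixed order, but an FA strategy leaves a part as soon as it succeeds there.
The theorem itself is stated for general matroids, and in that form it follows
from our Theorem~\ref{thm:general-lb}.

\subsection{A counting lemma}\label{sec:count}

Consider a matroid of rank $k$ on $N$ elements. Let $\cT$ be a family of bases
and $\cF$ a family of independent sets of size $k-1$. For a uniform $T\in\cT$,
define
\[
  Y=|\{e\in T: T-e\in\cF\}|,\qquad
  \sigma=\frac{|\cT|\,\E[Y]}{N\,|\cF|}.
\]
By double counting, $\sigma$ is the probability that $F+e\in\cT$ for a uniform
$F\in\cF$ and a uniform element $e$.

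\begin{lemma}\label{lem:count}
If $\E[Y]>1$ and $\E[Y^2]\le C\,\E[Y]^2$, then some digging game on this
matroid has gap at least $\dfrac{\sigma\ln\E[Y]}{8(C+1)}$.
\end{lemma}

\begin{proof}
Put $t=\ln\E[Y]$ and $Q=\sigma Nt/2$. Place one prize of value $0$ on each
element of a uniform $T\in\cT$, and let $B=\lceil Q\rceil$. Then
$\na(\Gamma)=N$. Fix a deterministic player, and let it stop on any history for
which it is not defined. Let $\mathcal E$ be the event that it uncovers all the
prizes and digs at most $Q$ in total. Outside $\mathcal E$ it pays at least
$Q$.

Call a prize \emph{deep} if its depth exceeds $t$. Let $X$ count the elements
$e\in T$ such that $T-e\in\cF$ and the prize at $e$ is deep. Given $T$, this
count is binomial with parameters $Y$ and $1/\E[Y]$. Hence $\E[X]=1$ and
$\E[X^2]\le C+1$.

Now fix $F\in\cF$ and depths for prizes on the elements of $F$. Run the player
with only these prizes, and halt it before any move that would take its total
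digging above $Q$. Let $R$ be the set of sites dug deeper than $t$, so that
$|R|\le Q/t$. Suppose that we add a deep prize at a site $e$ with $F+e\in\cT$,
and that $\mathcal E$ then occurs. The two runs make the same moves up to and
including the one that uncovers this prize, so $e\in R$. The set $R$ depends
neither on $e$ nor on the depth of its prize. Averaging over the depths and
summing over the pairs $(F,e)$ gives
\[
  \E[X\mathbf 1_{\mathcal E}]\le
  \frac{|\cF|}{|\cT|}\cdot\frac Qt\cdot\frac1{\E[Y]}
  =\frac{Q}{\sigma Nt}=\frac12 .
\]
Thus $\E[X\mathbf 1_{\neg\mathcal E}]\ge1/2$, and by the Cauchy--Schwarz
inequality $\Pr[\neg\mathcal E]\ge1/(4(C+1))$. It follows that
$\val(\Gamma)\ge Q/(4(C+1))$.
\end{proof}

\subsection{Complete graphs and a dichotomy}\label{sec:clique}

\begin{theorem}\label{thm:clique}
If $\hyp$, then spanning trees in graphs on $k+1$ vertices have threshold
$\Theta(\log k)$.
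\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:general-ub}. For the lower bound let
$v=k+1$, and let $\cT$ consist of all spanning trees of $K_v$. Let $\cF$
consist of the spanning forests with two components, each having at least $v/3$
vertices. Such a forest has at least $2v^2/9$ completions to a tree, so
$\sigma\ge4/9$. By Cayley's formula,
\[
  \E[Y]=\frac12\sum_{v/3\le a\le2v/3}\binom va
  \frac{a^{a-1}(v-a)^{v-a-1}}{v^{v-2}}=\Theta(\sqrt v),
\]
because Stirling's formula shows that each term is $\Theta(v^{-1/2})$.

Let $\Delta$ be the distance in $T$ between two independent uniform vertices.
Each edge counted by $Y$ separates them with probability at least $4/9$, so
$Y\le\frac94\E[\Delta\mid T]$. The law of $\Delta$ is classical~\cite{MM70}: for
$1\le j\le v$,
\[
  \Pr[\Delta\ge j]=\prod_{i=1}^j(1-i/v)\le e^{-j^2/(2v)}.
\]
Hence $\E[\Delta^2]\le2v$, and Jensen's inequality gives
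$\E[Y^2]=O(v)=O(\E[Y]^2)$. Now apply Lemmas~\ref{lem:count}
and~\ref{lem:reduction}.
\end{proof}

The next corollary applies, for example, to classes of graphic matroids and to
classes of matroids representable over a fixed finite field.

\begin{corollary}\label{cor:dichotomy}
Assume $\hyp$. Let $\cC$ be a class of matroids that is closed under minors and
parallel extensions and omits some simple matroid of rank two. If $\cC$
contains all graphic matroids, then its members of rank $k$ have threshold
$\Theta(\log k)$. Otherwise $\cC$ has a finite threshold.
\end{corollary}

\begin{proof}
The first case follows from Theorems~\ref{thm:general-ub}
and~\ref{thm:clique}. For the second we use the growth rate
theorem~\cite{GKW09}. It implies that if a minor-closed class omits both a
simple matroid of rank two and a graphic matroid, then for some $d$ all its
simple members of rank $\rho$ have at most $d\rho$ elements. Every member of
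$\cC$ is then $d$-sparse, and Theorem~\ref{thm:sparse} applies.
\end{proof}

\subsection{Graphs of bounded treewidth}\label{sec:treewidth}

We now show that the linear dependence on $d$ in Theorem~\ref{thm:sparse} is
necessary, even for graphs.

\begin{theorem}\label{thm:treewidth}
If $\hyp$, then spanning trees in graphs of treewidth at most $w$, with no
restriction on the number of vertices, have threshold $\Theta(w)$.
\end{theorem}

The graph is built from bags of $h\approx w$ vertices, with one vertex replaced
at each level of a recursion. A level multiplies $\E[Y]$ by about $1+1/h$, but
it multiplies $\sigma$ by a factor as large as $1-O(1/h^2)$. We can therefore
afford $h^2$ levels, and these make $\ln\E[Y]$ linear in $h$.

\begin{proof}[Proof of Theorem~\ref{thm:treewidth}]
The upper bound is Theorem~\ref{thm:sparse}. For the lower bound let $w\ge4$,
let $h$ be the largest even integer with $h\le w$, and put $L=h^2$.

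\paragraph{The graph.}
Take a rooted tree of height $L$ in which each internal node has $h^2$
children and all leaves have depth $L$. Each node $v$ carries a \emph{bag}
$X_v$ of $h$ vertices. An internal node $v$ also introduces a new vertex $u_v$,
and for each $x\in X_v$ it has $h$ children with bag $X_v-x+u_v$. Each leaf
contributes its own copy of the $\binom h2$ edges on its bag. There are no
other edges.

Color half of the root bag red and the other half blue. Obtain $G$ by
identifying the red vertices, identifying the blue vertices, and deleting
loops. The sets $X_v+u_v$ for internal nodes and $X_v$ for leaves form a tree
decomposition of width $h$, and identifying vertices of one bag does not
increase the width. So $G$ has treewidth at most $h$, and it has
$N\le\binom h2h^{2L}$ edges.

\paragraph{The two families.}
We work in the graph before the identification. For each node $v$ we define a
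family $\cF_v$, and for each pair $\{a,b\}\subseteq X_v$ a family $\cT_v^{ab}$.
Their members are sets of edges from the leaves below $v$. At a leaf, $\cF_v$
contains only the empty set, and $\cT_v^{ab}$ contains only the set consisting
of that leaf's edge $ab$.

Let $v$ be internal and write $u=u_v$. A \emph{link} is a child $c$ together
with a pair $\{y,z\}\subseteq X_c$. Given links in distinct children, we
\emph{fill} them by taking the union of a member of $\cT_c^{yz}$ for each link
and a member of $\cF_c$ for each remaining child $c$. The family $\cF_v$
consists of all fillings of a single link whose pair contains $u$. The family
$\cT_v^{ab}$ consists of all fillings of two links in distinct children whose
pairs are either
\begin{itemize}
\item $\{a,b\}$ and $\{u,x\}$ for some $x\in X_v$ (the \emph{direct} case), or
\item $\{a,u\}$ and $\{u,b\}$ (the \emph{detour} case).
\end{itemize}

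The graphs below distinct children meet only inside their bags. By induction,
every member of these families is therefore a spanning forest on the vertices
that occur in bags at or below $v$, and each of its components meets $X_v$. In
a member of $\cF_v$ no two vertices of $X_v$ are connected. In a member of
$\cT_v^{ab}$ only $a$ and $b$ are. In particular, an edge set determines the
links and the filling that produced it.

For $T\in\cT_v^{ab}$ and $e\in T$, we claim that $T-e\in\cF_v$ exactly when $e$
lies on the path from $a$ to $b$. Necessity is clear. Conversely, an edge of
this path lies on the path joining the pair of one of the two links, and in the
direct case that link is the one with pair $\{a,b\}$. By induction, removing
the edge leaves a member of $\cF_c$ in that link's child $c$. The pair of the
other link contains $u$, so $T-e\in\cF_v$.

At the root $r$, let $\cF=\cF_r$, and let $\cT$ be the disjoint union of the
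$h^2/4$ families $\cT_r^{ab}$ with $a$ red and $b$ blue. In $G$, the members of
$\cT$ are spanning trees and the members of $\cF$ are spanning forests with two
components. By the claim, $Y$ is the length of the path from $a$ to $b$.

\paragraph{Counting.}
At an internal node there are $h^2(h-1)$ choices for the link of a member of
$\cF_v$. A given vertex of $X_v$ lies in the bags of $h(h-1)$ children, and a
given pair lies in the bags of $h(h-2)$ children. So the numbers of choices of
links in the direct and detour cases are
\[
  D=h(h-2)\cdot(h^2-1)(h-1),\qquad V=h^2(h-1)^2-h(h-2).
\]
Since $V\ge h^2(h-1)(h-2)\ge D/h$, the ratio $q=V/(D+V)$ is at least $1/(h+1)$.

By symmetry, $|\cF_v|$ and $|\cT_v^{ab}|$ depend only on the height of $v$.
Every choice of two links thus has the same number of fillings. In a uniform
member of $\cT_v^{ab}$ the links are therefore uniform, and given the links the
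children are filled independently and uniformly. Consequently $Y$ is the size
of generation $L$ in a branching process in which an individual has two
children with probability $q$ and one child otherwise. The standard formulas
for its mean and variance give
\[
  \E[Y]=(1+q)^L,\qquad
  \operatorname{Var}Y=(1-q)(1+q)^{L-1}\bigl((1+q)^L-1\bigr)\le\E[Y]^2 .
\]
So we may take $C=2$ in Lemma~\ref{lem:count}, and
$\ln\E[Y]\ge h^2/(h+2)\ge h/2$.

It remains to bound $\sigma$. The ratio $|\cT_v^{ab}|/|\cF_v|$ equals $1$ at a
leaf and is multiplied by $(D+V)/(h^2(h-1))$ at each level. Moreover,
\[
 (1+q)(D+V)=D+2V=h^2(h-1)(h^2-2)-h(h-2)(h+1)\ge h^2(h-1)(h^2-3).
\]
Therefore, as $h\ge4$,
\[
  \sigma=\frac{h^2}{4N}\left(\frac{D+2V}{h^2(h-1)}\right)^{L}
  \ge\frac12\left(1-\frac3{h^2}\right)^{h^2}\ge\frac{1}{2e^4}.
\]
Lemma~\ref{lem:count} now gives a game on $G$ with gap $\Omega(h)$. Parallel
edges do not change the treewidth, so Lemma~\ref{lem:reduction} proves the
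theorem.
\end{proof}

\section{A stronger lower bound for a single option}\label{sec:single}

For $k=1$ the instances of Theorem~\ref{thm:general-lb}, like those
of~\cite{CGTTZ20}, have two cost levels. A third level forces a second stopping
decision and gives a larger bound.

\begin{theorem}\label{thm:single}
If $\hyp$, then selecting a single box has threshold greater than $1.293$.
\end{theorem}

\begin{proof}
Consider the game with one site, $B=8.5$, and three lists. List~0 is empty,
list~1 has a prize of value $4$, and list~2 has prizes of values $4$ and $0$.
Their probabilities are proportional to the weights $\frac1{10}$, $1$ and
$\frac{10}3$, and we compute with these weights. The weighted value of
$\na(\Gamma)$ is $\frac{9.5}{10}+5+\frac{10}3=\frac{557}{60}$.

Fix a deterministic player and let $s$ be its final depth on list~0. On list~1
with the prize at depth $u$, let $R(u)$ be its final depth and $P(u)$ its final
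price. If $u>s$, then $R=s$ and $P=8.5$. If $u\le s$, then $R\ge u$ and $P=4$.

Now add the prize of value $0$ at depth $u'$. If $u'>R(u)$, the run is
unchanged. Otherwise that prize is uncovered and the player pays at least $u'$.
Averaging over $u'$, the cost on list~2 given $u$ is at least
$1+(P-1)e^{-R}$.

Given $u$, lists~1 and~2 together therefore contribute at least
$\frac{10}3+R+P+\frac{10}3(P-1)e^{-R}$. For $P=4$ this is
$\frac{10}3+\phi(R)$, where $\phi(R)=R+4+10e^{-R}$ is convex with its minimum
at $\ln10$. The weighted cost is thus at least
\[
 f(s)=\frac{s+8.5}{10}+\frac{10}3+\int_0^s\phi(\max\{u,\ln10\})\,e^{-u}\,du
      +e^{-s}\bigl(s+8.5+25e^{-s}\bigr).
\]
For $s\le\ln10$ we have $f'(s)=0.1+e^{-s}(\ln10-2.5-s)-50e^{-2s}<0$. For
$s\ge\ln10$, integration gives
\[
  f(s)=\frac{277}{30}+\ln10+\frac s{10}+3.5\,e^{-s}+20\,e^{-2s}.
\]
This convex function is minimized at $e^{-s}=(\sqrt{113}-7)/160$, where it
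equals $12.0042\ldots$. Since $1.293\cdot\frac{557}{60}<12.0034$, we have
$\gap(\Gamma)>1.293$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:reduction}}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
We may assume that $\optna$ is finite. Let $P=\sum_ip_i$, and let $o_s$ be the
cost of a cheapest basis in scenario $s$. Modify the rounding as follows. If it
is about to select a basis that costs more than $P/\e$, it opens all remaining
boxes and selects a cheapest basis instead. This multiplies its cost by at most
$1+\e$ and keeps a PA strategy PA. Let $V_s(x)$ be the expected cost of the
modified strategy in scenario $s$. Then $V_s(x)-o_s\in[0,P+P/\e]$.

Solve~\eqref{lp} on a sample $\mathcal S$ by the ellipsoid method. Round each
coordinate of $x$ up to a multiple of $1/\lceil P/\e\rceil$, and run the
modified strategy for the resulting point $\hat x$. The rounding adds at most
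$\e$ to $W(x)$, and there are at most $(\lceil P/\e\rceil+1)^n$ possible points
$\hat x$.

For each feasible grid point $x$, consider the difference between the sample
mean and the true mean of $V_s(x)-o_s$. By Hoeffding's inequality and a union
bound, $|\mathcal S|=\operatorname{poly}(n,1/\e)$ samples make the expected
maximum of these absolute differences at most $\e$. The sample mean of $o_s$ is
unbiased. The optimal NA set is feasible for every sample, so the expected
value of the LP is at most $\optna$. The expected cost of the algorithm is
therefore at most
\[
  \E_{\mathcal S}\Bigl[\frac1{|\mathcal S|}\sum_{s\in\mathcal S}V_s(\hat x)\Bigr]+\e
  \le(1+\e)\,\alpha\,(\optna+\e)+\e .
\]
Since $\optna\ge1$, rescaling $\e$ proves the lemma.
\end{proof}

\section{Proofs from Section~\ref{sec:general}}\label{app:mark}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
We maintain the set $A$ of marked boxes and a vector $y\in\mathcal P(M/A)$ with
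$y\le x$, extended by zero on $A$. Initially $A=\emptyset$ and $y=z$. A ring of
box $i$ is marked with probability $y_i/x_i$. With $\rho=k-|A|$, marks then
arrive at rate $\sum_iy_i=\rho$. The next marked box is $i$ with probability
$y_i/\rho$, independently of the waiting time, and $A+i$ is independent.

To update $y$, write it as the mean of a random basis of $M/A$, and let $I$ and
$I'$ be independent copies of this basis. By Brualdi's theorem~\cite{Bru69},
there is a bijection $\pi:I\to I'$ that fixes $I\cap I'$ and for which
$I'-\pi(j)+j$ is a basis for every $j\in I$. Let $j$ be uniform in $I$, so that
$\Pr[j=i]=y_i/\rho$. When box $i$ is marked, replace $y$ by
\[
  y^{(i)}=\E\bigl[\mathbf 1_{I'-\pi(j)}\bigm| j=i\bigr]
  \in\mathcal P\bigl(M/(A+i)\bigr).
\]
Since $I'$ is independent of $j$, we have $y^{(i)}\le y\le x$. Given $I$ and
$I'$, the element $\pi(j)$ is uniform in $I'$, so
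$\E[c_{\pi(j)}]=c\cdot y/\rho=\E[c_j]$. Hence
\[
  \sum_i\frac{y_i}{\rho}\bigl(c_i+c\cdot y^{(i)}\bigr)=c\cdot y .
\]
The expectation of $c(A)+c\cdot y$ is thus preserved by each mark, and the
final basis has expected cost $c\cdot z$. The vector $y$ depends only on the
sequence of marked boxes, and the total rate of marks depends only on their
number. So that sequence is independent of the times of the marks.
\end{proof}

\end{document}
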